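# A convex fluid-mechanics formula for mass transport with a quadratic cost on the velocity gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth covariance paths can be generated by minimizing a quadratic form of the matrix of a linear system. We solve the nonlinear counterpart of this problem. The system matrix is replaced by the gradient of an arbitrary velocity field, the cost is averaged over the transported density, and a positive multiple of the kinetic energy is added. We assume that the dimension is at least two, that the quadratic form dominates a positive multiple of the squared trace, and that position and log-density have finite second moments at both endpoints. We prove that the infimum of this nonconvex problem equals the minimum of a convex one: a transport of position and log-density under a linear packing constraint. The constraint cannot be dropped in general. For zero-mean Gaussian endpoints the value has a closed form. If their covariances differ, the infimum is not attained and is strictly below the infimum over linear systems.

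## I. Introduction

A linear system $\dot x_t=A_tx_t$ moves a covariance matrix according to $\dot P_t=A_tP_t+P_tA_t'$. Motivated by the analysis of functional brain networks, Ning [1] interpolated two covariances $P_0,P_1$ by minimizing the integral of a quadratic form of $A_t$. Two of his three forms give the Bures–Wasserstein and Fisher–Rao geodesics. Each of these two has a fluid-mechanics formulation over all velocity fields, in which the linear system remains optimal [1], [2]. The third is the weighted-least-squares form

$$f_\epsilon(A)=\|A_{\rm s}\|_F^2+\epsilon\|A_{\rm a}\|_F^2,$$

where $A_{\rm s},A_{\rm a}$ are the symmetric and antisymmetric parts of $A$. It produces system matrices with rotating eigenspaces, and it was studied only within the linear class.

The local system matrix of a velocity field $v_t$ is $\nabla v_t$. We therefore consider

$$D(p_0,p_1)^2=\inf\left\{\int_0^1\mathcal E_{p_t}\big[\kappa|v_t|^2+f(\nabla v_t)\big]dt\ \Big|\ \dot p_t+\nabla\cdot(p_tv_t)=0\right\}.\tag{1}$$

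With $f=f_1$, this cost is the kinetic and Jacobian regularizer that Finlay et al. introduced for normalizing flows [3]. Its second term is a density-weighted form of Brockett's spatial attention [4], which has been studied for linear systems in [5]. The Benamou–Brenier substitution $m=pv$ does not make this term convex. To our knowledge, the value of (1) has not been determined in the literature for $n\ge2$.

Throughout the paper, $n\ge2$, $\kappa>0$, and $f$ is a nonnegative quadratic form on $\mathbb R^{n\times n}$ with

$$c:=\min\{f(A):\operatorname{tr}A=1\}>0.$$

We fix a minimizer $A_*$. For $f_\epsilon$ with any $\epsilon\ge0$, we have $c=1/n$ and $A_*=I/n$.

Give each particle an extra coordinate $\ell$, the logarithm of the volume that it occupies per unit mass. At the endpoints $t=0,1$, require that $x_t$ have density $p_t$ and that $\ell_t=-\log p_t(x_t)$. If $x$ and $\ell$ have finite second moments at both endpoints, our main result is

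$$D(p_0,p_1)^2=\min\left\{\mathcal E\int_0^1\big(\kappa|\dot x_t|^2+c\,\dot\ell_t^2\big)dt\ \Big|\ \mathcal E\big[e^{\ell_t}1_B(x_t)\big]\le|B|\ \text{ for all }t,B\right\}.\tag{2}$$

The minimum is over laws of random paths $(x_t,\ell_t)$, and both the objective and the constraint are linear in the law. Particles may pass through each other and leave voids, but the volume that they occupy must fit in the available space.

For zero-mean Gaussian densities, (2) gives

$$D(p_0,p_1)^2=\kappa\operatorname{tr}\Big(P_0+P_1-2\big(P_0^{1/2}P_1P_0^{1/2}\big)^{1/2}\Big)+\frac c4\log^2\frac{\det P_1}{\det P_0}.\tag{3}$$

Linear systems stay strictly above this value whenever $P_0\ne P_1$.

The use of measures on paths goes back to Brenier's relaxation of incompressible flows [6]. Shnirelman approximated such measures by smooth flows for $n\ge3$ [8]. The two closest works are the following.

- Gallouët, Natale and Vialard [10] use the Jacobian as an extra particle coordinate to relax the unweighted $H(\mathrm{div})$ problem with a prescribed final map.
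- Liu, Pego and Slepčev [11] show that incompressible motion of shapes relaxes to Wasserstein transport through the formation of droplets. Their action has no gradient term.

In (1), fragmentation itself has a cost, and the proof must show that this cost can be made to vanish. We use laminates, as in relaxation theory [12], together with permutations of cubes [7], [9] and countable concatenation [11].

Section II studies the convex problem and proves that it is a lower bound. Section III shows that thin layers of small mass remove all gradient cost except that of volume change. Section IV constructs flows in which several materials interpenetrate. Section V proves (2) and (3). Examples and a discussion follow in Sections VI and VII.

A prime denotes transposition, $|B|$ is the Lebesgue measure of a Borel set, $\mathcal E$ is expectation, and $\mathrm w_2$ is the Wasserstein distance. Constants $C$ may change from line to line.

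## II. Generalized-flow based density paths

### A. On flows and their lifts

Let $\mathcal P$ be the set of probability densities with $\int p\,(|x|^2+\log^2p)<\infty$. For an open cube $\Omega$, let $\mathcal D(\Omega)$ be the set of smooth positive probability densities that equal the standard Gaussian density outside a compact subset of $\Omega$. Put $\mathcal D=\bigcup_\Omega\mathcal D(\Omega)$.

The infimum (1) is taken over *flows*, which are pairs $(p_t,v_t)$ such that:

- $v$ is smooth on $(0,1)\times\mathbb R^n$, and $\sup_x\|\nabla v_t\|$ is locally bounded on $(0,1)$;
- the probability densities $p_t$ are transported by $v$;
- $p_t$ tends in $L^1$ to $p_0$ as $t\to0$ and to $p_1$ as $t\to1$.

A flow is *regular* if $v$ is smooth on $[0,1]\times\mathbb R^n$ and linear in $x$ outside a compact set. Let $D_{\rm r}\ge D$ be defined by restricting (1) to regular flows.

We often concatenate flows. If their costs are at most $L_k^2$, with $L_k>0$, and they are run on time intervals proportional to $L_k$, the total cost is at most $(\sum L_k)^2$. A smooth time change removes the corners at an arbitrarily small extra cost. Thus regular flows may be taken piecewise smooth in time, and $D_{\rm r}$ is symmetric and satisfies the triangle inequality.

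The *lift* $\hat p$ of a density $p$ is the law of $(x,-\log p(x))$ under $p$. A finite measure $\mu$ on $\mathbb R^n\times\mathbb R$ is *packed* if

$$\int_{B\times\mathbb R}e^\ell\,d\mu\le|B|\quad\text{for every Borel set }B.$$

Every lift is packed. A *generalized flow* is a finite measure $\eta$ on continuous paths $(x_t,\ell_t)_{t\in[0,1]}$ whose time marginals are all packed. Its action is

$$\mathcal A(\eta)=\int\!\!\int_0^1\big(\kappa|\dot x_t|^2+c\,\dot\ell_t^2\big)\,dt\,d\eta,$$

where paths outside $H^1$ have infinite action. Let $G(p_0,p_1)^2$ be the infimum of $\mathcal A$ over generalized flows from $\hat p_0$ to $\hat p_1$. Reversing and gluing path measures shows that $G$ is symmetric and satisfies the triangle inequality. Also $\mathrm w_2(\hat p_0,\hat p_1)\le C\,G(p_0,p_1)$.

**Lemma 1.** *Probability densities converge in $L^1$ to a probability density $p$ if and only if their lifts converge weakly to $\hat p$. Every flow of finite cost induces a generalized flow with marginals $\hat p_t$ and with action at most that cost. In particular, $G\le D$.*

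*Proof.* If $p^j\to p$ in $L^1$, weak convergence of the lifts follows by passing to almost everywhere convergent subsequences. Conversely, suppose that the lifts converge. For continuous compactly supported $g\ge0$,

$$\int\min(p^j,g)=\int\min\big(1,g(x)e^\ell\big)\,d\hat p^j\longrightarrow\int\min(p,g).$$

Letting $g\to p$ in $L^1$ gives $\int\min(p^j,p)\to1$, which is $L^1$ convergence.

Given a flow, let $x_t$ be its trajectories, with $x_{1/2}$ distributed as $p_{1/2}$. Put $\ell_t=-\log p_t(x_t)$, using the versions of $p_t$ given by the change of variables formula. Then $\dot\ell_t=\operatorname{tr}\nabla v_t(x_t)$. The bound on the action follows from $f(A)\ge c(\operatorname{tr}A)^2$. Almost every path therefore extends to $[0,1]$, and the first assertion identifies the endpoint laws. ∎

### B. Completing a partial flow

**Lemma 2.** *Let $\mu_0,\mu_1$ be packed measures of equal mass at most one. Let $\eta$ be a generalized flow with endpoints $\mu_i-\sigma_i$, where $\sigma_i\ge0$. For $0<\delta\le\frac12$, there is a generalized flow $\tilde\eta$ from $\mu_0$ to $\mu_1$ with*

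$$\mathcal A(\tilde\eta)^{1/2}\le\mathcal A(\eta)^{1/2}+C\delta+C_\delta\Big(\int(1+|x|^2+\ell^2)\,d(\sigma_0+\sigma_1)\Big)^{1/2}.$$

*The constants do not depend on the measures. If the paths of $\eta$ are bounded in $H^1$, the $\sigma_i$ have bounded supports, and all positions lie in a closed cube, then the paths of $\tilde\eta$ are bounded in $H^1$ and their positions stay in that cube.*

*Proof.* Couple $\sigma_0$ and $\sigma_1$ by their product divided by their common mass. For a coupled pair put

$$\ell_*=\min(\ell_0,\ell_1)+\log(2^{-n}\delta).$$

Concatenate three stages.

1. Keep all positions fixed. Lower $\ell$ linearly, by $|\log(1-\delta)|$ for the particles of $\eta$, and to $\ell_*$ for the others.
2. Run $\eta$ with the lowered $\ell$. Move the other particles along the segment from $x_0$ to $x_1$ at level $\ell_*$.
3. Keep positions fixed and raise $\ell$ linearly to its final value.

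The first and third stages are packed because $\mu_0$ and $\mu_1$ are. In the second stage, the particles of $\eta$ occupy at most $(1-\delta)|B|$ in $B$. For $t\le\frac12$, conditioning on the final point and using that $\sigma_0$ is packed shows that the others occupy at most $2^{-n}\delta(1-t)^{-n}|B|\le\delta|B|$. The case $t\ge\frac12$ is symmetric. Adding the square roots of the three actions gives the estimate. The last assertion follows from the construction. ∎

Taking $\eta=0$ shows that $G$ is finite on $\mathcal P$. The infimum defining $G$ is attained. Indeed, path measures with a fixed initial law and bounded action are tight. Moreover, $\mathcal A$ and $\eta\mapsto\int e^{\ell_t}\phi(x_t)d\eta$, for continuous $\phi\ge0$, are weakly lower semicontinuous.

**Lemma 3.** *For every $p\in\mathcal P$ there are $p^j\in\mathcal D$ with $G(p,p^j)\to0$.*

*Proof.* Write $\psi_p=p(1+|x|^2+\log^2p)$. Truncate $p$ in space and height, mollify, add a small positive function with the standard Gaussian tail, and rescale the mollified part to restore the mass. This gives $p^j\in\mathcal D$ with $p^j\to p$ almost everywhere and $\psi_{p^j}\to\psi_p$ in $L^1$.

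Keep the common mass $\min(p,p^j)$ at rest, and change its $\ell$ linearly from $-\log p$ to $-\log p^j$. This is a generalized flow. Its action is at most $c\|p-p^j\|_1$, because $\log^2s\le s-1$ for $s\ge1$. The remainder in Lemma 2 is

$$\int(1-p^j/p)_+\psi_p+\int(1-p/p^j)_+\psi_{p^j},$$

which tends to zero. Let $j\to\infty$ and then $\delta\to0$. ∎

### C. A dual view

For continuous compactly supported $\pi(t,x)\ge0$, let $\mathcal T_\pi$ be the unconstrained transport cost from $\hat p_0$ to $\hat p_1$ for the Lagrangian $\kappa|\dot x|^2+c\dot\ell^2+e^\ell\pi(t,x)$. That is, $\mathcal T_\pi$ is the infimum of the expected integral of this Lagrangian over all path laws with these endpoints. The function $\pi$ is a price for occupying volume.

**Proposition 1.** *For $p_0,p_1\in\mathcal P$, we have $G(p_0,p_1)^2=\sup_{\pi\ge0}\big(\mathcal T_\pi-\iint\pi\,dx\,dt\big)$.*

*Proof.* For a path law with the given endpoints, put

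$$L(\eta,\pi)=\mathcal A(\eta)+\iint e^{\ell_t}\pi(t,x_t)\,dt\,d\eta-\iint\pi\,dx\,dt.$$

By Fatou's lemma, packing at almost every time implies packing at every time. Hence $\sup_\pi L(\eta,\pi)$ equals $\mathcal A(\eta)$ for generalized flows and $+\infty$ otherwise. The supremum $S$ in the statement is therefore at most $G^2$.

Suppose that $S<a<G^2$. The sets $\{\eta:L(\eta,\pi)\le a\}$ are compact and have empty intersection. So there are $\pi_1,\dots,\pi_k$ with $\max_iL(\eta,\pi_i)>a$ for all $\eta$. Separation in $\mathbb R^k$ gives a probability vector $s$ with $\sum s_iL(\eta,\pi_i)\ge a$ whenever all $k$ values are finite.

Each $L(\cdot,\pi_i)$ is bounded below. We may thus perturb $s$ to have positive entries and obtain $\inf_\eta L(\eta,\sum s_i\pi_i)>S$. This is a contradiction. ∎

## III. Slip-based velocity fields

### A. Slip fields

Let $\Phi_t(X)$ be the flow map of a regular flow from $p_0$ to $p_1$, where $p_0$ is smooth and positive with finite second moment. Put $F=\nabla\Phi$. For an invertible matrix field $H_t(X)$, define

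$$J(\Phi,H)=\int_0^1\!\!\int\big[\kappa|\dot\Phi|^2+f(\dot HH^{-1})\big]p_0\,dX\,dt.$$

The cost of the flow is $J(\Phi,F)$.

A *slip field* is a matrix field $E=I+b_t(X)\nu'$, with $\nu$ a constant unit vector, such that:

- $b$ is measurable in $X$, uniformly Lipschitz in $t$, and zero for $X$ outside a compact set;
- $b_0=0$;
- $\beta:=-\nu'b$ satisfies $0\le\beta\le\bar\beta<1$ for some constant $\bar\beta$, and $\beta_1=0$.

Thus layers normal to $\nu$ may slide and separate. At the final time they must have closed again, but they need not have slid back.

**Lemma 4.** *For any slip fields $E_1,\dots,E_N$,*

$$D_{\rm r}(p_0,p_1)^2\le J(\Phi,FE_1\cdots E_N).$$

*Proof.* We use induction on $N$, for all $\Phi$ at once. The case $N=0$ is the definition. Write $E_1=I+b\nu'$.

*Smoothing.* The right-hand side is continuous under bounded convergence in measure of $b$ and $\dot b$, with supports in a fixed compact set and $\beta$ bounded away from one. By a time change and mollification, we may assume that $b$ is smooth and independent of $t$ near $t=0$ and near $t=1$.

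Next replace $b$ by $b-\lambda\chi^2\nu$. Here $\lambda>0$ is small, and $\chi\in C_c^\infty((0,1)\times\mathbb R^n)$ equals one on the support of $\dot b$. We may then assume

$$|\dot b|^2\le C\beta.\tag{4}$$

*Lamination.* Let $g$ be a smooth 1-periodic function with mean one and $0\le g\le2/\delta$, which is positive on a fraction at most $\delta<1$ of its period. Let $s$ be a periodic primitive of $1-g$. Evaluate both at $\nu'X/h$, and set

$$\Psi_t(X)=X+h\,s\,b_t(X),\qquad\Phi^h_t=\Phi_t\circ\Psi_t,\qquad M=I+(1-g)b\nu'.$$

For fixed $\delta$, we have $\nabla\Psi=M+O(h)$ and $\det M=1-\beta+g\beta\ge1-\bar\beta$. For small $h$, the map $\Psi_t$ is a local diffeomorphism equal to the identity outside a compact set. It is therefore a diffeomorphism, and $\Phi^h$ is a regular flow. Moreover,

$$\dot\Phi^h=\dot\Phi+O(h),\qquad\nabla\Phi^h=FM+O(h),\qquad\partial_t\nabla\Phi^h=\partial_t(FM)+O(h).$$

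For $i\ge2$, let $\tilde E_i$ equal $E_i$ where $g=0$ and $I$ where $g>0$. These are slip fields. Put $H^h=\nabla\Phi^h\tilde E_2\cdots\tilde E_N$. Where $g=0$, the field $H^h$ and its time derivative agree with those of $FE_1\cdots E_N$ up to $O(h)$. Where $g>0$, (4) gives

$$\dot MM^{-1}=\frac{(1-g)\dot b\nu'}{1-\beta+g\beta},\qquad\|\dot MM^{-1}\|_F^2\le C\beta\Big(\frac{1+g}{1+g\beta}\Big)^2\le\frac{C\beta}{(\delta+\beta)^2}.$$

Let $B$ be a ball outside which all the $E_i$ equal $I$. Nothing changes outside $B$. As $h\to0$, the gradient cost on $B\cap\{g>0\}$ has upper limit at most

$$C\int_0^1\!\!\int_B\Big(\delta+\frac{\delta\beta}{(\delta+\beta)^2}\Big)dX\,dt,$$

with $C$ independent of $\delta$. The integrand is bounded and tends pointwise to zero with $\delta$. Hence

$$\limsup_{\delta\to0}\limsup_{h\to0}J(\Phi^h,H^h)\le J(\Phi,FE_1\cdots E_N).\tag{5}$$

*The endpoint.* Let $q^h$ be the final density of $\Phi^h$. By induction, $D_{\rm r}(p_0,q^h)^2\le J(\Phi^h,H^h)$.

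Fix $\delta$. Since $\beta_1=0$, we have $\det\nabla\Psi_1=1+hR(h,X,\nu'X/h)$, with $R$ smooth and periodic in its last argument. Also $\Psi_1=\mathrm{id}+O(h)$, and $\nabla\Psi_1$ and its inverse are bounded. Thus $q^h-p_1$ is supported in a fixed compact set, is $O(h)$, and has gradient $O(1)$.

Bogovskii's theorem [13, Section III.3] states that a function $u\in C_c^\infty$ of zero mean on a ball is the divergence of a field $z\in C_c^\infty$ on that ball, with $\|z\|_{H^1}\le C\|u\|_{L^2}$. Apply it to $u=q^h-p_1$. The densities $r_t=(1-t)q^h+tp_1$ and the velocities $z/r_t$ form a regular flow of cost $O(h^2)$. The triangle inequality and (5) finish the proof. ∎

### B. Porous flows

Let $\bar\ell_t(X)=-\log p_t(\Phi_t(X))$. The next result allows a particle to occupy less volume than $\Phi$ gives it, and to pay only for changes in the volume that it does occupy.

**Proposition 2.** *Let $K$ be compact. Let $\ell_t(X)$, for $X\in K$, be measurable in $X$ and uniformly Lipschitz in $t$. Assume that $\ell_t\le\bar\ell_t$, with equality at $t=0,1$. Then*

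$$D_{\rm r}(p_0,p_1)^2\le\int_0^1\Big[\int\kappa|\dot\Phi|^2p_0+\int_Kc\,\dot\ell^2p_0+\int_{K^c}f(\dot FF^{-1})p_0\Big]dt.$$

*Proof.* Put $H=\exp((\ell_t-\ell_0)A_*)$ on $K$ and $H=F$ elsewhere. The right-hand side is $J(\Phi,H)$. By Lemma 4, it suffices to factor $F^{-1}H$ into slip fields.

On $K$ we have $\det(F^{-1}H)=e^{\ell-\bar\ell}$. Take $E_1=I+(e^{\ell-\bar\ell}-1)e_1e_1'$ there, and $E_1=I$ elsewhere. Then $U=E_1^{-1}F^{-1}H$ has determinant one, is uniformly Lipschitz in $t$, and satisfies $U_0=I$. For a fine partition $(t_k)$ of $[0,1]$,

$$U_t=\prod_kU_{t\wedge t_{k-1}}^{-1}U_{t\wedge t_k},$$

and every factor is uniformly close to $I$.

The matrices $e_ie_j'$, for $i\ne j$, and $(e_i+e_{i+1})(e_i-e_{i+1})'$ form a basis $(N_\alpha)$ of the traceless matrices. Each has the form $a\nu'$ with $\nu'a=0$. By the inverse function theorem, $(s_\alpha)\mapsto\prod_\alpha(I+s_\alpha N_\alpha)$ is a smooth chart of $SL(n)$ near $I$. In this chart each factor of $U$ is a product of slip fields with $\beta=0$. ∎

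Suppose that the velocity is supported in $K$ and that $\ell$ is bounded, and drop the equality at $t=0,1$. Adding a resting stage at each end, during which $\ell$ changes linearly, gives

$$D_{\rm r}(p_0,p_1)\le\Big(\int_0^1\!\!\int_K(\kappa|\dot\Phi|^2+c\dot\ell^2)p_0\Big)^{1/2}+\sqrt c\sum_{t=0,1}\|\bar\ell_t-\ell_t\|_{L^2(K,p_0)}.\tag{6}$$

### C. On small corrections of the endpoints

**Lemma 5.** *If $p^j,p\in\mathcal D(\Omega)$ and $p^j\to p$ in $L^2$, then $D_{\rm r}(p^j,p)\to0$.*

*Proof.* Put $u=p^j-p$ and $a_\pm=\frac12\zeta(\sqrt{u^2+\omega^2}\pm u)$, where $\zeta\in C_c^\infty(\Omega;[0,1])$ equals one on the support of $u$. For sufficiently small $\omega=\omega_j>0$,

$$p^j=m+a_+,\qquad p=m+a_-,\qquad m>0,\qquad\|a_\pm\|_2\to0.$$

Fix smooth probability densities $\chi_k$ compactly supported in the sides of $\Omega$, and define

$$\mathcal M_ka=\chi_1(x_1)\cdots\chi_k(x_k)\int a\,dx_1\cdots dx_k,\qquad0\le k\le n.$$

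Since $\mathcal M_na_+=\mathcal M_na_-$, the densities $m+\mathcal M_ka_\pm$ form a chain of $2n$ steps from $p^j$ to $p$. All of them lie in $\mathcal D(\Omega)$ and tend to $p$ in $L^2$.

Two consecutive members $r,\tilde r$ have equal integrals on all lines parallel to one coordinate axis. The monotone rearrangement $T$ along these lines is a diffeomorphism carrying $r$ to $\tilde r$. It is the identity outside a compact subset of $\Omega$. The one-dimensional formula for transport with cost $|x-y|$ gives $\int|T-\mathrm{id}|^2r\le C\|r-\tilde r\|_1\to0$.

The Jacobian determinant of $\Phi_t=(1-t)\mathrm{id}+tT$ is affine in $t$, so $\bar\ell_t$ is concave. Proposition 2, with $\ell$ affine in $t$, gives

$$D_{\rm r}(r,\tilde r)^2\le\kappa\|T-\mathrm{id}\|_{L^2(r)}^2+c\,\|\log r-\log\tilde r\circ T\|_{L^2(r)}^2.$$

Since $\log p$ is Lipschitz on $\Omega$, the last norm is at most

$$\|\log(r/p)\|_{L^2(r)}+\|\log(\tilde r/p)\|_{L^2(\tilde r)}+C\|T-\mathrm{id}\|_{L^2(r)}.$$

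This tends to zero, because $s\log^2s\le(s-1)^2$ and $p$ is bounded below on $\Omega$. ∎

## IV. Mixture-based incompressible flows

In a generalized flow, particles at the same place can have different velocities. We reproduce this by an approximation in the spirit of [8], for several materials and vacuum. No final map is prescribed here, so the planar obstruction found in [8] does not arise.

### A. Rearranging a mixture

Fix an open cube $\Omega$ and weights $w_1,\dots,w_m>0$. A *mixture* is a tuple $\theta=(\theta_i)$ of nonnegative measurable functions, compactly supported in $\Omega$, with $\sum\theta_i\le1$. A *realization* of $\theta$ is a sequence of tuples of disjoint measurable sets $S_i^j\subset\Omega$ such that $1_{S_i^j}\to\theta_i$ weakly-$*$ as $j\to\infty$. Every mixture has realizations by unions of cells of any sequence of grids whose mesh tends to zero.

Let $d(\theta,\tilde\theta)$ be the infimum of the numbers $L>0$ with the following property. For every realization of $\theta$, there are divergence-free regular fields $v^j$, compactly supported in $\Omega$ and bounded uniformly in $j$, whose flow maps $\Phi^j$ satisfy

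$$\big(\Phi_1^j(S_i^j)\big)\text{ realizes }\tilde\theta,\qquad\limsup_j\sum_iw_i\int_0^1\!\!\int_{\Phi_t^j(S_i^j)}|v_t^j|^2\le L^2.$$

Concatenation gives the triangle inequality for $d$.

**Lemma 6.** *Let $U\subset\Omega$ be a union of finitely many cells of a grid of mesh $h$. If $\theta=\tilde\theta$ outside $U$ and $\int_Q\theta_i=\int_Q\tilde\theta_i$ for each of these cells $Q$ and each $i$, then $d(\theta,\tilde\theta)\le Ch|U|^{1/2}$.*

*Proof.* We first swap two adjacent unit cubes, whose union is $[-1,1]\times[-\frac12,\frac12]^{n-1}$, by a rotation as in [9]. Consider the planar Hamiltonian $\mathcal H=(x_1^{2k}+(2x_2)^{2k})^{1/k}$. It is even and homogeneous of degree two. All its nonconstant orbits therefore have the same period, the area of $\{\mathcal H\le1\}$, and the half-period map is $(x_1,x_2)\mapsto(-x_1,-x_2)$. Its speed on $\{\mathcal H\le1\}$ is bounded independently of $k$.

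Multiplication by a cutoff function of $(\mathcal H,x_3,\dots,x_n)$ keeps the field divergence-free and makes it smooth and compactly supported. For large $k$, we thus swap the cubes outside a set of arbitrarily small measure, with speed bounded by an absolute constant.

Now take a realization of $\theta$. Divide each $Q$ into $N^n$ subcubes, with $N=N_j\to\infty$ so large that the sets $S_i^j\cap Q$ agree with disjoint unions of subcubes up to measure $o(1)$. Since the cell integrals agree, some permutation of the subcubes in each $Q$ turns these unions into a realization of $\tilde\theta$ on $Q$.

Every permutation of the $N^n$ grid is a product of at most $(2n-1)N$ rounds of disjoint transpositions of neighbors [14]. Perform the rounds in equal times by the swaps above, with total exceptional measure $o(1)$. The speeds are at most $C(h/N)N=Ch$, and the fields vanish outside $U$. ∎

**Lemma 7.** *Suppose that $\sum\theta_i\le1-\delta$ and $\sum\tilde\theta_i\le1-\delta$, with $\delta>0$. Suppose that each $\theta_i$ is carried to $\tilde\theta_i$ by a transport plan that moves only points of a set $V$, and moves them by at most $h$. If the closed $2\sqrt n\,h$-neighborhood $V^+$ of $V$ lies in $\Omega$, then*

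$$d(\theta,\tilde\theta)\le C_\delta\,h\,|V^+|^{1/2}.$$

*Proof.* Two points at distance at most $h$ share a closed cell in one of the $2^n$ grids of mesh $2h$ with offsets in $\{0,h\}^n$. Split the moving part of each plan accordingly into $2^n$ parts. Split each part into $N=\lceil1/\delta\rceil$ equal portions.

Perform $N$ rounds, each of which executes one portion for each grid in turn. After $k$ rounds the mixture is $(1-k/N)\theta+(k/N)\tilde\theta$. During a round it stays nonnegative, with sum at most $1-\delta+1/N\le1$. Lemma 6 applies to each of the $2^nN$ moves. ∎

### B. Interpenetration at no extra cost

A *step function* will mean a finite nonnegative combination of indicator functions of convex polytopes.

**Proposition 3.** *Let $\theta_i$ be step functions, $u_i\in\mathbb R^n$, and $\theta_i^t=\theta_i(\cdot-tu_i)$. Suppose that for $0\le t\le T$ the supports lie in $\Omega$ and $\sum_i\theta_i^t\le\bar\theta<1$ almost everywhere. Then*

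$$d(\theta^0,\theta^T)\le T\Lambda,\qquad\Lambda^2=\sum_iw_i|u_i|^2\int\theta_i.$$

*Proof.* We use induction on an integer $k$ such that, for every $t$, at most $k$ of the $\theta_i^t$ are nonzero at almost every point.

By Lemma 7, applied in both directions, the function $t\mapsto d(\theta^0,\theta^t)$ is finite and Lipschitz. It therefore suffices to show, for each fixed $t<T$, that

$$d(\theta^t,\theta^{t+\tau})\le\tau\Lambda+O(\tau^{3/2})\quad\text{as }\tau\downarrow0.\tag{7}$$

We may take $t=0$.

*Separating the polytopes.* Write $\theta_i=\sum_Ka_i^K1_K$ almost everywhere, with finitely many convex polytopes $K\subset\Omega$ whose interiors are nonempty and disjoint. Choose $\sigma>0$ with $(1+\sigma)\bar\theta<1$.

Let $\rho K$ denote dilation of $K$ about a fixed interior point. Put $\rho=1-C_0\tau$, with $C_0$ so large that $\rho K$ has distance more than $\tau(1+\max|u_i|)$ from $\partial K$ for every $K$. Define $\rho_*=1-O(\tau)$ by $\sigma\rho_*^n=(1+\sigma)\rho^n-1$, and set

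$$\varphi_K=1_{\rho_*K}+(1+\sigma)1_{\rho K\setminus\rho_*K},\qquad\tilde\theta_i=\sum_Ka_i^K\varphi_K.$$

A radial map carries $1_K$ to $\varphi_K$. It moves only points within $O(\tau)$ of $\partial K$, and moves them by $O(\tau)$.

Under translation for a time at most $\tau$, the contents of each $K$ now stay in its interior. Their sum is at most $(1+\sigma)\bar\theta$. Lemma 7 gives

$$d(\theta^0,\tilde\theta^0)+d(\tilde\theta^\tau,\theta^\tau)=O(\tau^{3/2}).$$

It remains to prove that $d(\tilde\theta^0,\tilde\theta^\tau)\le\tau\Lambda$.

*The case $k=1$.* Each $K$ contains at most one material $i$. Let $\zeta$ be a cutoff supported in the interior of $K$ and equal to one near the region swept by that material. The row-wise divergence of $\tau\zeta\,(u_ix'-xu_i')/(n-1)$ is divergence-free and equals $\tau u_i$ on that region. The sum of these fields works for every realization, with limiting cost $\tau^2\Lambda^2$.

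*The case $k\ge2$.* In each $K$ that contains at least two materials, choose two of them, say $1$ and $2$. Since $n\ge2$, there is a unit vector $\nu$ with $\nu'u_1=\nu'u_2$.

Cut space into slabs of width $h$ normal to $\nu$. In each slab, compress $a_1^K\varphi_K$ affinely along $\nu$ into the lower fraction $a_1^K/(a_1^K+a_2^K)$ of the slab. Compress $a_2^K\varphi_K$ into the remaining part. Both images are step functions bounded by $(1+\sigma)(a_1^K+a_2^K)$. They remain disjoint under translation, because their normal velocities agree.

For small $h$, the new mixture satisfies the hypotheses on $[0,\tau]$ with $k-1$ in place of $k$, with the bound $(1+\sigma)\bar\theta$, and with the same $\Lambda$. Apply the induction hypothesis to it, and Lemma 7 at both ends. This gives $d(\tilde\theta^0,\tilde\theta^\tau)\le\tau\Lambda+O(h)$. Letting $h\to0$ proves (7). ∎

## V. A convex fluid-mechanics formula

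### A. Smooth endpoints

**Proposition 4.** *If $p_0,p_1\in\mathcal D$, then $D_{\rm r}(p_0,p_1)=G(p_0,p_1)$.*

*Proof.* By Lemma 1, we need only prove $D_{\rm r}\le G$.

*Step 1: localization.* Restrict an optimal generalized flow to paths of $H^1$ norm at most $R$. Choose $\Omega=(-L,L)^n$, with $L\ge1$, containing all their positions and such that $p_0,p_1\in\mathcal D(\Omega)$. The restrictions $\mu_i$ of $\hat p_i$ to $\Omega\times\mathbb R$ have equal mass.

Apply Lemma 2 to these measures. Its remainder is bounded by the endpoint moments of the discarded paths, and so tends to zero as $R\to\infty$. Choosing first $\delta$ small and then $R$ large gives a generalized flow $\eta$ from $\mu_0$ to $\mu_1$ whose action exceeds $G^2$ by as little as we wish. Its paths are bounded in $H^1$ and stay over $\overline\Omega$.

Fix $\eta$ and $\Omega$. We will prove that $D_{\rm r}(p_0,p_1)\le\mathcal A(\eta)^{1/2}$.

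*Step 2: finitely many materials.* For small $r>0$, replace each path by

$$\big((1-r)x_t,\ \ell_t+(n+1)\log(1-r)\big).$$

The action does not increase, and the volume occupied in any set $B$ is now at most $(1-r)|B|$. Choose $0<\omega<r$ such that

$$\bar\theta:=e^{4\omega}(1+4\omega/r)^n(1-r)<1.$$

The paths form a precompact set in the uniform norm. Partition them into finitely many classes of diameter at most $\omega$ and masses $m_i>0$. Choose a partition $(t_k)$ of $[0,1]$ on whose intervals every path oscillates by at most $\omega$.

Let $(\xi_i,\lambda_i)$ be the piecewise affine interpolation of the mean path of class $i$. It lies within $2\omega$ of every path in that class. By the Jensen and Cauchy–Schwarz inequalities,

$$\sum_k\Big(\sum_im_i\big[\kappa|\xi_i(t_{k+1})-\xi_i(t_k)|^2+c\,|\lambda_i(t_{k+1})-\lambda_i(t_k)|^2\big]\Big)^{1/2}\le\mathcal A(\eta)^{1/2}.\tag{8}$$

Put $\lambda_i^k=\lambda_i(t_k)+\omega$. Then $\lambda_i(t)\le\lambda_i^k\le\lambda_i(t)+2\omega$ on $[t_k,t_{k+1}]$. On this interval define

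$$\theta_i^t=m_ie^{\lambda_i^k}r^{-n}1_{\xi_i(t)+Q_r},\qquad w_i=e^{-\lambda_i^k},$$

where $Q_r$ is the centered cube of side $r$. The supports lie in $\Omega$, and $w_i\int\theta_i^t=m_i$.

If $x\in\xi_i(t)+Q_r$, every path of class $i$ has $x_t\in x+Q_{r+4\omega}$ and $\lambda_i^k\le\ell_t+4\omega$. Hence $\sum_i\theta_i^t\le\bar\theta$. At an interior node $t_k$, the same bound holds with $\max(\lambda_i^{k-1},\lambda_i^k)$ in place of $\lambda_i^k$.

*Step 3: smooth flows.* Realize the initial mixture by disjoint compact sets $S_i^j$ with $\sum_ie^{-\lambda_i^0}|S_i^j|<\sum_im_i$. Choose uniformly bounded densities $q_0^j\in\mathcal D(\Omega)$ equal to $e^{-\lambda_i^0}$ on $S_i^j$. This is done with thin cutoffs around these sets and near $\partial\Omega$, and a small positive constant elsewhere. We call the particles in $\Omega\setminus\bigcup_iS_i^j$ *exceptional*. Their mass tends to zero.

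On each interval $[t_k,t_{k+1}]$, use the incompressible flows of Proposition 3.

At an interior node, the volume of material $i$ must be multiplied by $\alpha_i=e^{\lambda_i^k-\lambda_i^{k-1}}$. Let $\theta$ be the incoming mixture, and take a grid of small mesh $h$. In the interior of each cell $Q$, choose disjoint closed boxes of volumes $\max(1,\alpha_i)\int_Q\theta_i$. They fit by Step 2. Then perform three moves.

1. By Lemma 6, gather material $i$ in the concentric similar box of volume $\int_Q\theta_i$.
2. Dilate this box by the volume factor $\alpha_i$, using a smooth field that is independent of $j$, is supported in $Q$, and has size $O(h)$.
3. By Lemma 6, spread the materials into the outgoing mixture $(\alpha_i\theta_i)$.

Particles that miss their box have volume $o(1)$ as $j\to\infty$, and we declare them exceptional. The three moves have kinetic cost $O(h^2)$.

Concatenation gives regular flows, supported in $\Omega$, from $q_0^j$ to densities $q_1^j\in\mathcal D(\Omega)$. Their speeds are bounded uniformly in $j$. Their densities are bounded by a constant $\bar q$ independent of $j$, since the finitely many compressible moves do not depend on $j$.

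For a nonexceptional particle of material $i$, let $\ell$ follow $\lambda_i$, staying constant during the moves at the nodes. For exceptional particles, put $\ell=-\log\bar q$. In both cases $\ell\le\bar\ell$.

Now apply (6). The kinetic cost of the exceptional particles tends to zero. So do their endpoint terms, because $q\log^2(\bar q/q)\le C\sqrt q$ for $0<q\le\bar q$ and $\Omega$ is bounded. For all other particles, $\bar\ell-\ell\le2\omega$ at both ends. Using (8), and taking $h$ and the excess costs in Proposition 3 sufficiently small, we obtain

$$\limsup_jD_{\rm r}(q_0^j,q_1^j)\le\mathcal A(\eta)^{1/2}+Cr.\tag{9}$$

Here and in Step 4, $C$ is independent of $r$.

*Step 4: the exact endpoints.* Let $t\in\{0,1\}$. The original paths of $\eta$ lie on the graph of $-\log p_t$ at time $t$, and this function is Lipschitz on $\Omega$. Hence the density $w_i$ of material $i$ is at most $e^{Cr}p_t$ on the support of $\theta_i^t$.

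Apart from a total mass $o(1)$, the particles are nonexceptional and lie in the support of their own material. Since $q_t^j\le\bar q$, it follows that $(q_t^j-e^{Cr}p_t)_+\to0$ in $L^2(\Omega)$. The densities $q_t^j$ and $p_t$ have equal mass on $\Omega$, so $\int(p_t-q_t^j)_+\le Cr+o(1)$. Since $p_t$ is bounded,

$$\limsup_j\|q_t^j-p_t\|_2^2\le Cr.$$

Choose $j=j(r)$ large and let $r\to0$. Lemma 5 and (9) give $D_{\rm r}(p_0,p_1)\le\mathcal A(\eta)^{1/2}$. ∎

### B. General endpoints

**Theorem 1.** *Let $n\ge2$ and $\kappa>0$. Let $f$ be a nonnegative quadratic form with $c=\min_{\operatorname{tr}A=1}f(A)>0$. For all $p_0,p_1\in\mathcal P$,*

$$D(p_0,p_1)^2=\min_\eta\mathcal A(\eta)=\sup_{\pi\ge0}\Big(\mathcal T_\pi-\iint\pi\,dx\,dt\Big)<\infty,$$

*where $\eta$ ranges over generalized flows from $\hat p_0$ to $\hat p_1$. For every minimizing sequence of (1), the laws of the paths $(x_t,-\log p_t(x_t))$ are tight, and their limit points minimize $\mathcal A$.*

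*Proof.* Fix $\omega>0$. By Lemma 3, choose $p_0^j,p_1^j\in\mathcal D$ with $G(p_i^j,p_i)\le2^{-j}\omega$. By Proposition 4, consecutive members of the chain

$$\dots,\ p_0^2,\ p_0^1,\ p_1^1,\ p_1^2,\ \dots$$

can be joined by regular flows such that the square roots of the costs sum to at most $G(p_0,p_1)+C\omega$. We may assume that each flow is at rest near its ends.

Their concatenation is smooth on $(0,1)\times\mathbb R^n$ and has cost at most $(G(p_0,p_1)+C\omega)^2$. Its lifts converge to $\hat p_0$ and $\hat p_1$ in $\mathrm w_2$ at the two ends. By Lemma 1, its densities converge in $L^1$. Thus $D\le G$.

The remaining assertions follow from Lemma 1, Proposition 1, and the compactness noted after Lemma 2. ∎

### C. Closed-form solutions

Let $T$ be the Brenier map from $p_0$ to $p_1$, and put $\Delta=\log p_0-\log p_1\circ T$.

**Corollary 1.** *Under the assumptions of Theorem 1,*

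$$\kappa\,\mathrm w_2(p_0,p_1)^2+c\,(\mathcal E_{p_0}\Delta)^2\le D(p_0,p_1)^2\le\kappa\,\mathrm w_2(p_0,p_1)^2+c\,\mathcal E_{p_0}(\Delta^2).$$

*The left inequality is an equality if and only if $\Delta$ is constant $p_0$-almost everywhere. This includes any two uniform densities in $\mathcal P$.*

*Proof.* Every generalized flow between the lifts satisfies $\mathcal E(\ell_1-\ell_0)=\mathcal E_{p_0}\Delta$, the difference of the entropies. Jensen's inequality gives the lower bound. If equality holds, a minimizer has $x_1=T(x_0)$ and constant $\ell_1-\ell_0$, so $\Delta$ is constant.

For the upper bound, take $x_t=(1-t)x_0+tT(x_0)$, with $\ell_t$ affine in $t$. By McCann [15], $x_t$ has a density $p_t$ that satisfies

$$p_t(x_t)^{-1/n}\ge(1-t)p_0(x_0)^{-1/n}+t\,p_1(x_1)^{-1/n}$$

almost surely. The arithmetic–geometric mean inequality gives $e^{\ell_t}\le1/p_t(x_t)$, so these paths form a generalized flow. Its action is the upper bound. The two bounds coincide when $\Delta$ is constant. ∎

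For zero-mean Gaussian densities, the Brenier map is the matrix $T=P_0^{-1/2}(P_0^{1/2}P_1P_0^{1/2})^{1/2}P_0^{-1/2}$. With $T_t=(1-t)I+tT$, the Bures–Wasserstein path is $P_t^{\rm omt}=T_tP_0T_t$.

**Corollary 2.** *Under the assumptions of Theorem 1, let $p_0,p_1$ be zero-mean Gaussian densities with covariances $P_0,P_1$.*

1. *Formula (3) holds, and $D_{\rm r}(p_0,p_1)=D(p_0,p_1)$.*
2. *Along every minimizing sequence, $\mathcal E_{p_t}(xx')\to P_t^{\rm omt}$ for every $t$.*
3. *If $P_0\ne P_1$, no flow attains the infimum, and the infimum over linear systems is strictly larger.*

*Proof.* Here $\Delta=\log\det T$ is constant, so Corollary 1 gives (3). Apply Proposition 2 to $\Phi_t(X)=T_tX$, with $\ell$ affine in $t$, and let $K$ increase to $\mathbb R^n$. This gives the same value for regular flows.

The generalized flow induced by any flow of finite cost has action

$$\kappa\,\mathcal E|x_1-x_0|^2+c\Delta^2+\mathcal E\int_0^1\big[\kappa|\dot x_t-(x_1-x_0)|^2+c(\dot\ell_t-\Delta)^2\big]dt.$$

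Along a minimizing sequence, the last term tends to zero and the law of $(x_0,x_1)$ tends to the unique optimal plan. Its second moments converge because its marginals are fixed. This proves the second assertion. It also shows that the entropy $\mathcal E\ell_t$ tends to an affine function of $t$.

Suppose that there is a minimizing flow, or a minimizing sequence of linear systems. In either case the densities $p_t$ are zero-mean Gaussian, and their entropies tend to $\log\det T_t$ plus a constant. This function is strictly concave unless $T=I$. ∎

## VI. Examples

### A. Interpolating covariance matrices

Take $f=f_\epsilon$ with $\epsilon>0$, and the endpoints $P_0=\operatorname{diag}(1,2)$ and $P_1=\operatorname{diag}(2,1)$ from [1]. Within the linear class, the cost $\int f_\epsilon(A_t)dt$ has a positive minimum, and the numerical solutions in [1] form two rotating branches for small $\epsilon$. In contrast, (3) gives

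$$D(p_0,p_1)^2=2\kappa(\sqrt2-1)^2\quad\text{for every }\epsilon.$$

This is the kinetic cost alone. Smooth fields that are linear outside a compact set reach the target exactly, with arbitrarily small gradient cost and nearly minimal kinetic energy. Their covariances approach the diagonal path $P_t^{\rm omt}$.

### B. Exchanging two layers

Let $B_1=[0,1]^n$ and $B_2=B_1+e_1$. Take $a,b>0$ with $a+b=1$ and $c\log^2(a/b)>\kappa(n+3)$, and put

$$p_0=a1_{B_1}+b1_{B_2},\qquad p_1=b1_{B_1}+a1_{B_2}.$$

First omit the packing constraint. A plan that moves mass $m>0$ from density level $a$ to level $b$ also moves mass $m$ from $b$ to $a$. Re-pairing these masses within the levels saves $2mc\log^2(a/b)$ and costs at most $2m\kappa(n+3)$. So an optimal plan preserves the levels. The unique unconstrained minimizer therefore translates the layers by $\pm e_1$ at constant speed, with action $\kappa$.

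At $t=\frac12$ the two layers fill the same cube, which violates packing. Since the constrained minimum is attained, $D(p_0,p_1)^2>\kappa$. Thus the constraint in (2) is essential.

The layers can still be exchanged without any change of density. Put $s=\sin^2(\pi t/2)$. Give the first material the volume fractions $1-s$ on $B_1$ and $s$ on $B_2$, and the volume flux $\dot s\min(y,2-y)e_1$, where $y=e_1'x$. Give the second material the complementary fractions and the opposite flux. The total kinetic energy at each time is

$$(a+b)\,\frac{\dot s^2}{3s(1-s)}=\frac{\pi^2}{3}.$$

By the superposition principle [16, Theorem 8.2.1], a finite-energy solution of the continuity equation is represented by a measure on paths with the same energy. Hence

$$\kappa<D(p_0,p_1)^2\le\frac{\pi^2}{3}\kappa,$$

however large the density contrast is.

## VII. Discussion

For $n\ge2$, $\kappa>0$ and $c>0$, Theorem 1 reduces the nonconvex problem (1) to a convex transport problem with one extra coordinate. The quadratic form enters only through $c$. In particular, the parameter $\epsilon$, which governs rotation within the linear class, has no effect on the unrestricted value. The reason is that the gradient cost is weighted by mass. Shear and rotation can be concentrated in layers that carry almost none, whereas a change in the density of the bulk must be paid for.

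The weighted-least-squares cost therefore differs from the other two costs in [1]. Its rotating paths remain valid models when linear dynamics are assumed, but the fluid problem (1) does not select linear dynamics between distinct Gaussian endpoints. The same applies to the regularizer of [3] with fixed endpoints: for such endpoints it has no smooth minimizer.

We have not treated irrotational velocity fields, or the uniqueness of optimal generalized flows. The construction also gives no rate at which the infimum is approached under a bound on the Lipschitz constant of the velocity.

## References

[1] L. Ning, "Regularization of covariance matrices on Riemannian manifolds using linear systems," arXiv:1805.11699, 2018.

[2] J.-D. Benamou and Y. Brenier, "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem," *Numer. Math.*, vol. 84, 2000.

[3] C. Finlay, J.-H. Jacobsen, L. Nurbekyan, and A. M. Oberman, "How to train your neural ODE: the world of Jacobian and kinetic regularization," in *Proc. ICML*, 2020; arXiv:2002.02798.

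[4] R. W. Brockett, "Minimum attention control," in *Proc. 36th IEEE Conf. Decision and Control*, 1997, pp. 2628–2632.

[5] R. Sabbagh, A. Eldesoukey, M. Abdelgalil, and T. T. Georgiou, "Minimizing control attention: the linear Gauss–Markov paradigm," *IEEE Trans. Automat. Control*, to appear.

[6] Y. Brenier, "The least action principle and the related concept of generalized flows for incompressible perfect fluids," *J. Amer. Math. Soc.*, vol. 2, 1989.

[7] A. I. Shnirelman, "The geometry of the group of diffeomorphisms and the dynamics of an ideal incompressible fluid," *Mat. Sb.*, vol. 128, 1985.

[8] A. I. Shnirelman, "Generalized fluid flows, their approximation and applications," *Geom. Funct. Anal.*, vol. 4, 1994.

[9] Y. Brenier and W. Gangbo, "$L^p$ approximation of maps by diffeomorphisms," *Calc. Var. Partial Differential Equations*, vol. 16, 2003.

[10] T. Gallouët, A. Natale, and F.-X. Vialard, "Generalized compressible flows and solutions of the $H(\mathrm{div})$ geodesic problem," *Arch. Ration. Mech. Anal.*, vol. 235, 2020; arXiv:1806.10825.

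[11] J.-G. Liu, R. L. Pego, and D. Slepčev, "Least action principles for incompressible flows and geodesics between shapes," *Calc. Var. Partial Differential Equations*, vol. 58, 2019; arXiv:1604.03387.

[12] B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, 2008.

[13] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed. Springer, 2011.

[14] N. Alon, F. R. K. Chung, and R. L. Graham, "Routing permutations on graphs via matchings," *SIAM J. Discrete Math.*, vol. 7, 1994.

[15] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[16] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
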